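# The Price of Exploiting Trial-and-Error Learning in Decentralized Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the proposers in a decentralized matching market follow the trial-and-error policy of Shah, Ferguson and Marden, the acceptors can steer the market to their optimal stable matching. We determine how much this costs in speed. Fix the market size, allow a fraction $\delta$ of wrong timesteps in the long run, and count the additional wrong timesteps needed to recover from an arbitrary initial state. Our first result shows that, in balanced markets with at least three agents per side, this recovery time is $\Theta(\delta^{-1})$ for stability but $\Theta(\delta^{-2})$ for the acceptor-optimal stable matching. The lower bounds hold even for centrally coordinated acceptors with unlimited memory. Our second result concerns acceptors who themselves learn by trial and error: they treat proposers anonymously, retain only their current partner and utility between experiments, and respond to better offers. In balanced markets of sufficiently large even size, their optimal recovery time is $\Theta(\delta^{-4})$. All three rates are attained by completely uncoupled policies that only compare utilities.

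## I. Introduction

Many matching markets never close. On an online labor platform, employers and workers discover their preferences by working together, and those preferences change without announcement. A learning policy for such a market should keep a good matching once it has one, and it should notice when that matching is no longer good. These aims conflict, because checking a partnership means interrupting it.

Shah, Ferguson and Marden [1] studied the first aim in markets where no agent knows their own preferences. Building on trial-and-error learning in games [3], [4] and on their work on one-sided uncertainty [5], they introduced a proposer policy, PTL, and two acceptor policies. The first, ATL, is designed to reach a stable matching [2]. The second, ATL\*, is designed to exploit PTL by reaching the stable matching that the acceptors like best. As in earlier work on stochastic stability in matching [6], [7], the guarantees concern the long run, and no rate is given.

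Existing lower bounds on speed address different questions. Random blocking-pair dynamics can take time exponential in the number of agents [8], [9], but these results concern particular families of dynamics. Closer to our work, Chen, Gao and Zhang [10] prove a tight trade-off between recovery and maintenance when proposers arrive and depart unannounced. Their protocol prescribes the proposers' behavior, so checking optimality takes a bounded number of timesteps in a market of fixed size. Acceptors who exploit PTL cannot prescribe it, and must wait for the proposers to experiment.

We therefore ask **how quickly acceptors facing PTL can recover their optimal stable matching, if they may be wrong only a fraction $\delta$ of the time**. The answer, for the market sizes specified in Theorems 1 and 2, is as follows.

| Acceptors | Any stable matching | Acceptor-optimal stable matching |
|---|---|---|
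| Unrestricted | $\Theta(\delta^{-1})$ | $\Theta(\delta^{-2})$ |
| Trial-and-error (Section IV) | $\Theta(\delta^{-1})$ | $\Theta(\delta^{-4})$ |

Exploitation squares the recovery time, and exploitation by trial and error squares it again. We prove the upper bounds from scratch, because ATL\*, as printed in the arXiv version of [1], does not select the acceptor-optimal stable matching (Proposition 1). Our policies confirm the existence statement of [1, Theorem 2]. They also show that it requires no randomization, no cardinal use of utilities, and no knowledge of the proposers' experimentation rate.

Several of our tools are borrowed. Hiding a change until the learner pays to look for it is a standard argument [10], [11]. Letting matched agents move before unmatched ones comes from [8], and combining this with occasional breakups comes from [1], [5]. We use Ramsey's theorem to make a policy nearly ordinal, in the manner of [12].

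## II. Model

This section recalls the setting of [1] and defines recovery time.

### A. Markets and Matchings

A market has proposers $P_1,\dots,P_n$ ("he") and acceptors $A_1,\dots,A_m$ ("she"), with $n,m\ge2$. Each agent assigns distinct utilities in $(0,1)$ to the agents on the other side, and utility $0$ to being unmatched, written $\emptyset$. In a matching $x$, the partner of agent $Y$ is $x(Y)$, and a matched pair is a *couple*.

Proposer $P$ *wants* $A$ if he prefers her to $x(P)$. The pair $(P,A)$ *blocks* $x$ if, in addition, she prefers him to $x(A)$. *Resolving* the pair matches them and leaves their former partners unmatched. A matching without blocking pairs is *stable*. There is a stable matching $\mu^*$ that every acceptor weakly prefers to every other stable matching [2].

### B. Games and Learning

In each timestep $t$, every proposer proposes to at most one acceptor. Every acceptor sees her set $S$ of proposals and accepts at most one. This produces a matching $\mu^t$, and each agent observes only the utility of their own partner.

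The proposers follow PTL with experimentation rate $\varepsilon\in(0,1/2]$. In each timestep, each proposer independently *draws* each acceptor with probability $\varepsilon/m$, draws $\emptyset$ with probability $\varepsilon^2$, and otherwise makes no draw. He stores a baseline action, a baseline utility and one of four moods.

- A *content* proposer plays his draw if he has one, and his baseline otherwise. If he receives more than his baseline utility, he becomes hopeful and records this action and utility. If he plays his baseline and receives less, he becomes watchful.
- A *discontent* proposer does the same, with baseline action $\emptyset$ and utility $0$.
- A *hopeful* proposer repeats the recorded action. If he receives the recorded utility again, he becomes content with this new baseline. Otherwise he returns to his previous baseline and mood.
- A *watchful* proposer plays his baseline. He becomes discontent if he receives less than his baseline utility, and content otherwise.

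An acceptor policy is a possibly randomized state machine. It is *completely uncoupled* if each acceptor uses only her own proposals, actions and utilities. It is *ordinal* if it uses utilities only by comparing them. A *central controller* is a single machine that knows all acceptors' utilities, sees all proposals, and acts for all acceptors. Its state may be the entire history. Completely uncoupled policies are special cases of central controllers.

The *target* is either the set of stable matchings or $\{\mu^*\}$. Timestep $t$ is an *error* if $\mu^t$ is outside the target. A policy, together with a rate $\varepsilon$, is **$(\delta,T)$-accurate** if
$$
\mathbb E[\text{number of errors in timesteps }1,\dots,N]\le \delta N+T \tag{1}
$$
for every $N$, every market of the given size, and every initial state. We call $T$ the *recovery time*. The policy and $\varepsilon$ may be tuned to $n$, $m$ and $\delta$.

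The initial state may be left over from earlier preferences, so a utility stored for a partner may be any number in $(0,1)$. Thus (1) bounds the cost of each change of preferences by $T$.

## III. Exploitation by Unrestricted Acceptors

Our first result separates the two targets without restricting the acceptors.

**Theorem 1.**

*(a) Let $n=m\ge3$ and $0<\delta\le1/12$. For any $\varepsilon$, every $(\delta,T)$-accurate central controller satisfies*
$$
T\ge \frac{n(n-1)}{40\,\delta}\ \text{ for stability},\qquad T\ge\frac{n(n-1)}{400\,\delta^2}\ \text{ for }\mu^*.
$$

*(b) Fix $n,m\ge2$. There are two deterministic, ordinal, completely uncoupled policies, neither depending on $\varepsilon$, with the following guarantees as $\varepsilon\to0$. One is $(O(\varepsilon),O(\varepsilon^{-1}))$-accurate for stability. The other is $(O(\varepsilon),O(\varepsilon^{-2}))$-accurate for $\mu^*$.*

The gap arises because optimality depends on how proposers rank the acceptors *below* their partners. A content proposer never reveals this. The acceptors must let him go, and he then takes time of order $1/\varepsilon$ to come back. They can afford such tests only at rate $O(\delta\varepsilon)$, and the errors caused by experimentation already force $\varepsilon=O(\delta)$.

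### Patient Acceptor Policies

All our upper bounds use Algorithm 1. It resembles ATL, except that an acceptor keeps a partner through two consecutive absences. The behavior of an unmatched acceptor is left to a *gate*.

> **Algorithm 1: Patient acceptor.** The state holds a baseline proposer $b$ (possibly $\emptyset$), a utility $w$, the previous proposal set $S^-$, a count of absences, and at most one open trial.
>
> 1. If a trial of $q$ is open, close it. If it was approved and $q\in S$, set $b=q$. Then accept $b$ if $b\in S$.
> 2. Otherwise, if $S\setminus(S^-\cup\{b\})$ is nonempty, accept a member $q$ of it and open a trial of $q$. If $b\neq\emptyset$, approve the trial exactly when the utility of $q$ exceeds $w$. If $b=\emptyset$, ask the gate.
> 3. Otherwise, accept $b$ if $b\in S$.
>
> Whenever $b$ is accepted, set $w$ to the utility received. When $b$ has failed to propose in three consecutive timesteps, erase him, setting $b=\emptyset$ and $w=0$.

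The *coin gate* with parameter $\eta$ approves with probability $\eta$. The *survey gate* first finds the best proposer who wants the acceptor.

> **Algorithm 2: Survey gate.** The state holds a stage $j\in\{-1,0,\dots,n+1\}$, a leader $\ell$ and a utility $z$. To *restart* is to set $(j,\ell,z)=(-1,\emptyset,0)$. Restart whenever the baseline is erased. Approve a trial of $q$ exactly when $j=n+1$ and $q=\ell$. When a trial of $q$ closes and leaves $b=\emptyset$, apply at most one of these cases.
>
> 1. If $j\le0$, increase $j$ by one.
> 2. If $1\le j\le n$ and $q=P_j$, increase $j$ by one. If, in addition, $q$ proposed again and his utility exceeds $z$, store him and his utility as $(\ell,z)$.
> 3. If $j=n+1$, restart.

The choice of $q$ in Algorithm 1 does not affect the analysis. Theorem 1(b) takes the lowest index, with the coin gate $\eta=1$ for stability and the survey gate for $\mu^*$. All proofs are in the Appendix.

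## IV. Exploitation by Trial and Error

The survey gate carries information from one experiment to the next, which ATL and ATL\* do not. We now show that such memory is necessary for the rate $\delta^{-2}$.

Suppose that all acceptors run the same completely uncoupled machine. It has one designated *rest state* for being unmatched, and one for each partner and utility. The market is *at rest in $x$* if:

- every matched proposer is content with his partner in $x$, and all other proposers are discontent;
- every acceptor is in the rest state for her partner in $x$; and
- all baseline utilities are correct.

We call the machine a *trial-and-error policy* if it has three properties.

- **(T1) Settling.** An acceptor in a rest state who receives only her partner's proposal accepts it and keeps her state. An unmatched one who receives no proposal keeps her state. From any state reachable from rest, $L$ timesteps without draws bring the market to rest.
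- **(T2) Anonymity.** The machine, including its rest states, is unchanged by relabeling the proposers.
- **(T3) Responsiveness.** Suppose that an acceptor at rest with $P$ receives the proposals $\{P,P'\}$ twice in a row, and prefers $P'$. Then she accepts $P'$ both times with probability at least $\sqrt\varepsilon$.

Such a policy may have any number of moods, and its probabilities may depend arbitrarily on $\varepsilon$ and on cardinal utilities. The class contains ATL and ATL\* (Appendix D). It also contains Algorithm 1 with any coin gate and a uniformly random choice of $q$.

**Theorem 2.**

*(a) There is an $n_0$ such that, for every even $n=m\ge n_0$ and every $L$, there is a $c>0$ with the following property. Let $0<\delta<c$, and suppose that a policy satisfying (T1) and (T2) is $(\delta,T)$-accurate for $\mu^*$. Then $T\ge c\,\delta^{-3}$. If the policy also satisfies (T3), then*
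$$
T\ge c\,\delta^{-4}\qquad\text{and}\qquad\varepsilon\le\delta^2/c .
$$

*(b) Fix $n,m\ge2$. As $\varepsilon\to0$, Algorithm 1 with the coin gate $\eta=\sqrt\varepsilon$ is $(O(\sqrt\varepsilon),O(\varepsilon^{-2}))$-accurate for $\mu^*$.*

The exponent four comes from three constraints. First, vacancies must be filled $1/\delta$ times faster than they arise. Second, a forgetful acceptor sometimes fills a vacancy badly, so she must correct her choice $1/\delta$ times faster than vacancies are filled. Third, a proposer who experiments on her twice in a row looks like one who wants her, so corrections at rate $r$ cause false breakups at rate $\varepsilon r$. Together these force $\varepsilon=O(\delta^2)$. Corrections have rate $O(\varepsilon)$, so breakups have rate $O(\delta^4)$.

### Why Patience Is Needed

In ATL\*, two consecutive absences make an acceptor discontent, and she then rarely takes her partner back. A single failed experiment can therefore break a stable matching, whereas the proof of [1, Theorem 2] assumes that this takes two.

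**Proposition 1.** *Let $n=m=2$. Suppose that each $A_i$ ranks $P_i$ first and each $P_i$ ranks $A_i$ last. Under PTL and ATL\* as printed in the arXiv version of [1], the long-run frequency of $\mu^*$ is $O(\sqrt\varepsilon)$ as $\varepsilon\to0$.*

## V. Conclusion

Against PTL, the recovery exponents are one for stability, two for exploitation, and four for exploitation by trial and error. Equivalently, over a known horizon $N$ and from the worst initial state, the optimal expected numbers of errors are $\Theta(N^{1/2})$, $\Theta(N^{2/3})$ and $\Theta(N^{4/5})$. For the upper bounds, optimize $\delta$ in (1). For the lower bounds, note that a policy making at most $R$ expected errors in $N$ timesteps from every state is $(R/N,R)$-accurate.

The bounds are tight in $\delta$ only, and we have not optimized their dependence on the market size. The lower bounds concern recovery, and need not hold from a chosen initial state with fixed preferences. For policies that satisfy (T1) and (T2) without necessarily satisfying (T3), we have placed the exponent between three and four. Its exact value remains open.

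## Appendix

The positive constants $c$ and $C$ depend only on $n$, $m$ and $L$, and may change between occurrences. Except in Claims 1.1–1.3, we take $\varepsilon$ sufficiently small.

### A. Episodes

Consider a policy that comes to rest after $L$ timesteps without draws. For the survey gate, a state of rest also includes the survey variables, whose values are unrestricted.

An *episode* starts at rest and lasts until the market is next at rest. If its first timestep has no draw, it is *trivial*: it lasts one timestep and realizes the current matching. The states between episodes form a Markov chain with transition matrix $Q$. Write $e(x)=1-Q(x,x)$.

Give a draw of an acceptor weight $1$ and a draw of $\emptyset$ weight $2$. Successive draws in an episode are at most $L$ timesteps apart, so an episode has total weight at least $k$ with probability at most $(C\varepsilon)^k$. Hence the expected length of an episode is at most $2$, and nontrivial episodes contribute $O(\varepsilon)$ to it.

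A *pattern* $\sigma$ lists the draws of a nontrivial episode and their times. Write $|\sigma|$ for its weight. There are $O(1)$ patterns of weight at most $2$. When the draws are exactly $\sigma$, with none afterwards, let $\varphi(x,\sigma,y)$ be the probability that the episode from $x$ includes all of $\sigma$ and ends in $y$. For $x\ne y$ and $k\in\{1,2\}$,
$$
c\sum_{|\sigma|\le k}\varepsilon^{|\sigma|}\varphi(x,\sigma,y)\;\le\;Q(x,y)\;\le\;\sum_{|\sigma|\le k}\varepsilon^{|\sigma|}\varphi(x,\sigma,y)+C\varepsilon^{k+1}. \tag{2}
$$

### B. Proof of Theorem 1

For part (a), start with all proposers discontent. Their stored utilities then remain correct as long as preferences do not change.

**Claim 1.1.** *For either target, $(n-1)\varepsilon\le4\delta$.*

*Proof.* Let $P_i$ and $A_i$ rank each other first for all $i$, so that the stable matching is unique. A proposer accepted by the same acceptor twice in a row is content. After two timesteps without error, each proposer therefore draws and plays a wrong acceptor with probability $\varepsilon(n-1)/n$, independently.

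Every block of three timesteps thus contains an error with probability at least $p=1-e^{-(n-1)\varepsilon}$. By (1), $p\le3\delta\le1/4$. Hence $(n-1)\varepsilon\le p/(1-p)\le4\delta$. ∎

Set $\Gamma=\lfloor n/(2\varepsilon)\rfloor$, so that $\Gamma\ge n/(4\varepsilon)\ge n(n-1)/(16\delta)$. In any $\Gamma$ consecutive timesteps, $P_1$ never draws $A_1$ with probability at least $1/2$.

**Claim 1.2.** *For stability, $T\ge n(n-1)/(40\delta)$.*

*Proof.* In the same market, every timestep is an error until $P_1$ draws $A_1$. Thus $\Gamma/2\le\delta\Gamma+T$, which gives $T\ge5\Gamma/12$. ∎

**Claim 1.3.** *For $\mu^*$, $T\ge n(n-1)/(400\delta^2)$.*

*Proof.* In market $U$, every $P_i$ ranks $A_i$ first, and every $A_i$ with $i\ge4$ ranks $P_i$ first. The following rankings begin as shown:
$$
\begin{aligned}
&P_1: A_1,A_3,A_2; && P_2: A_2,A_1;\\
&A_1: P_2,P_1; && A_2:P_1,P_2; && A_3:P_1,P_3 .
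\end{aligned}
$$
Market $U'$ differs only by exchanging the utilities of $P_1$ for $A_2$ and $A_3$.

The matching $\{(P_i,A_i)\}$ is stable in both markets. The only other matching that all acceptors weakly prefer to it exchanges the partners of $P_1$ and $P_2$. That matching is blocked by $(P_1,A_3)$ in $U$ and is stable in $U'$. So $\mu^*(P_1)$ is $A_1$ in $U$ and $A_2$ in $U'$.

Call $P_1$ *anchored* in a timestep if he starts it with baseline $A_1$. While anchored, he behaves identically in the two markets. He stops being anchored only by becoming discontent, which we call a *release*. Run the controller in $U$, and set $H=\lfloor4T\rfloor+1$. Let $E_t$ be the event that $P_1$ is anchored throughout timesteps $t+1,\dots,t+H$.

Switching to $U'$ after timestep $t$ does not change $\mathbb P[E_t]$. In the switched run, on $E_t$, each of these $H$ timesteps is an error unless $P_1$ draws $A_2$. Applying (1) in $U'$ gives $H\,\mathbb P[E_t]-H\varepsilon/n\le\delta H+T$, so
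$$
\mathbb P[E_t]\le \tfrac14+\delta+\varepsilon/n .
$$

Now consider the unswitched run. An unanchored $P_1$ proposes to $A_1$ only if he drew her in the current or the previous timestep. So the expected number of unanchored timesteps among the first $N$ is at most $\delta N+T+2\varepsilon N/n$. If $E_t$ fails, then $P_1$ is either unanchored at $t+1$ or released within the window. Let $R$ count the releases up to timestep $N+H$. Summing over $0\le t<N$, and using $3\varepsilon/n\le2\delta$,
$$
N\le(\tfrac14+4\delta)N+T+H\,\mathbb E R\le\tfrac7{12}N+T+H\,\mathbb ER .
$$

With conditional probability at least $1/2$, a release is followed by $\Gamma$ timesteps in which $P_1$ does not draw $A_1$. These stretches are disjoint and consist of errors. Hence $\frac{\Gamma}{2}\,\mathbb ER\le\delta(N+H+\Gamma)+T$. Letting $N\to\infty$ yields
$$
H\ge\frac{5\Gamma}{24\delta}\ge\frac{n(n-1)}{80\delta^2}\ge10 .
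$$
Finally, $T\ge(H-1)/4\ge H/5$. ∎

This proves part (a). For part (b), we first describe the episodes of Algorithm 1.

**Claim 1.4.** *With either gate, the following hold.*

1. *From any state, nine timesteps without draws bring the market to rest.*
2. *Suppose that the only draw in an episode is that $P$ draws $A\neq x(P)$. Then the only trial is $A$'s trial of $P$, and he proposes again exactly when he wants her. If $(P,A)$ blocks $x$, and either $A$ is matched or her gate approves, then the pair is resolved. Otherwise the matching is unchanged.*
3. *Suppose that $A$ is matched and prefers $P$ to her partner, but $P$ does not want her. If the only draws are two consecutive draws of $A$ by $P$, then the episode dissolves her couple and changes no other.*

*Proof.* (1) After the first timestep, any hopeful proposer's recorded action is his baseline. From the second timestep on, each proposer therefore proposes to a fixed acceptor until he becomes discontent. No trial opens after the second timestep, and from the fourth on each acceptor accepts only her baseline.

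Each remaining proposer is then always accepted or always rejected. By the end of the sixth timestep, he is either discontent, or accepted and content with the correct utility. Absent baselines are erased by the end of the ninth.

(2) First $A$ accepts $P$, and her partner, if any, becomes watchful. Proposer $P$ becomes hopeful exactly when he wants her. If he returns and the trial is approved, they form a couple. Her former partner becomes discontent, and his former partner erases him. Otherwise she accepts her partner in the second timestep. Then $P$ is back at his baseline after at most two absences, so he is not erased.

(3) She accepts $P$ twice, and her partner becomes discontent. Proposer $P$ returns to his own partner after two absences. Three timesteps without $P$ then erase her baseline. ∎

Call the resolution of a blocking pair an *upgrade* if its acceptor is matched, and a *hire* otherwise. Let $\Delta(x)$ be the set of *matched* acceptors $A$ who strictly prefer $\mu^*(A)$ to $x(A)$. An upgrade never adds a member to $\Delta$. We will also use the following fact.

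> $(*)$ If $A$ strictly prefers $P=\mu^*(A)$ to $x(A)$, then either $P$ wants $A$ or $x(P)\in\Delta(x)\setminus\{A\}$.

Indeed, if $P$ does not want $A$, then he prefers $A'=x(P)$ to $A$. Since $\mu^*$ is stable, $A'$ prefers $\mu^*(A')$ to $P$.

**Claim 1.5.** *From any matching, some sequence of at most $2nm$ upgrades and hires reaches a stable matching without adding a member to $\Delta$. Each hire occurs when no upgrade is available, and gives the acceptor her favorite among the proposers who want her. A stable matching with $\Delta=\emptyset$ equals $\mu^*$.*

*Proof.* Perform upgrades while possible. Each improves one acceptor, and unmatched acceptors stay unmatched, so there are at most $nm$.

Suppose that no upgrade is available. By $(*)$, all proposers in $\mu^*(\Delta)$ are matched to members of $\Delta$. By counting, those members hold no other proposers. So, by $(*)$ again, every unmatched $A$ with $\mu^*(A)\ne\emptyset$ is wanted by $\mu^*(A)$. Hiring her favorite therefore does not put an acceptor in $\Delta$.

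Such a hire creates no upgrade, because she has her favorite and no proposer becomes worse off. It strictly improves one proposer, so at most $nm$ hires lead to stability.

Finally, let $x$ be stable with $\Delta(x)=\emptyset$. Any $A$ with $x(A)\ne\mu^*(A)$ would prefer $\mu^*(A)$, and by $(*)$ they would block $x$. ∎

Set $\tau=\varepsilon^{-1}$ for the survey gate and for $\eta=1$, and set $\tau=\varepsilon^{-3/2}$ for $\eta=\sqrt\varepsilon$.

**Claim 1.6.** *For these three gates, and from any state of rest $x$, the chain reaches a stable matching $y$ with $\Delta(y)\subseteq\Delta(x)$ within $C\tau$ episodes with probability at least $c$. The expected number of episodes needed to reach $\mu^*$ is at most $C\varepsilon^{-2}$.*

*Proof.* Follow the sequence of Claim 1.5. A prescribed upgrade has probability at least $c\varepsilon$ per episode, while any change has probability at most $C\varepsilon$. With a coin gate and no upgrade available, a prescribed hire has probability at least $c\varepsilon\eta$, while any change has probability at most $C(\varepsilon\eta+\varepsilon^2)\le C\varepsilon\eta$.

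With the survey gate, we carry out a hire by at most $2n+6$ prescribed episodes of weight $1$. First finish the current survey without hiring, by sending a proposer other than $\ell$ at the last stage. Then run a new survey, and send its leader. Each of these episodes has probability at least $c\varepsilon$, while any nontrivial episode has probability at most $C\varepsilon$.

Thus each of $O(1)$ prescribed steps is the next to occur, and occurs within $\lceil\tau\rceil$ episodes, with probability at least $c$. This proves the first statement.

At a stable $y\ne\mu^*$, choose $A\in\Delta(y)$. By stability, $\mu^*(A)$ does not want her. Claim 1.4(3) removes her from $\Delta$ with probability at least $c\varepsilon^2$ per episode, while the matching changes with probability at most $C\varepsilon^2$. Alternate this step with the first statement at most $m$ times. The chain then reaches $\mu^*$ within $C\varepsilon^{-2}$ episodes with probability at least $c$. This holds from every state of rest, which bounds the expectation. ∎

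Let $Z$ be the set of states of rest whose matching is in the target. Let $h(x)$ be the expected number of episodes needed to reach $Z$ from $x$.

**Claim 1.7.** *Suppose that $h\le T_0$ everywhere, and that $\sum_yQ(x,y)h(y)\le\delta_0$ for all $x\in Z$. Then the policy is $(C(\delta_0+\varepsilon),\,C(T_0+1))$-accurate.*

*Proof.* By Claim 1.4(1), rest is first reached in $O(1)$ expected timesteps. In expectation, $h$ falls by $1$ in an episode starting outside $Z$, and rises by at most $\delta_0$ in one starting in $Z$. So at most $T_0+\delta_0N$ of the first $N$ episodes start outside $Z$ in expectation. Each of these contains at most $2$ expected errors, and each other episode contains $O(\varepsilon)$. These $N$ episodes cover at least $N$ timesteps. ∎

For stability with $\eta=1$, Claim 1.6 gives $T_0=C/\varepsilon$. Leaving $Z$ has probability $O(\varepsilon^2)$, so $\delta_0=C\varepsilon$. The next claim completes part (b).

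**Claim 1.8.** *For the survey gate and target $\mu^*$, we may take $T_0=C\varepsilon^{-2}$ and $\delta_0=C\varepsilon$.*

*Proof.* Claim 1.6 gives $T_0$. Call a state of rest *safe* if $\Delta=\emptyset$ and every unmatched acceptor $A$ with $\mu^*(A)=P_k$ satisfies two conditions:

- $z$ is her true utility for $\ell$;
- either $j\le k$, or she weakly prefers $\ell$ to $P_k$.

Episodes of weight $1$ preserve safety. By $(*)$, $P_k$ wants $A$, so he proposes again when she surveys him. Anyone she hires is therefore at least as good as $P_k$. Newly unmatched acceptors restart.

Let $h^*$ be the supremum of $h$ over safe states. Within $C/\varepsilon$ episodes of a safe state, the chain reaches $Z$ with probability at least $c$, and becomes unsafe with probability $O(\varepsilon)$. Hence
$$
h^*\le C/\varepsilon+(1-c)h^*+C\varepsilon T_0,
$$
and so $h^*\le C/\varepsilon$.

Episodes of weight at most $1$ do not leave $Z$. We claim that episodes of weight $2$ from $Z$ end in safe states. A proposer arrives at an acceptor only by drawing her or by returning from an experiment elsewhere. So each acceptor opens at most two trials. An acceptor who starts matched and erases her baseline therefore reaches at most stage $1$, with $\ell=\emptyset$, and her gate approves nobody. Any new baseline that she takes is better than her partner in $\mu^*$. This proves the claim.

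It follows that we may take $\delta_0=C\varepsilon^2h^*+C\varepsilon^3T_0\le C\varepsilon$. ∎

For these policies, the time-average guarantee also gives the form of guarantee used in [1]. From a given initial state, only finitely many states are reachable. Every recurrent class contains a state of rest and is therefore aperiodic. So the probability of an error at time $t$ converges, and by (1) its limit is at most $\delta$.

### C. Proof of Theorem 2

We begin with part (a). Fix a $(\delta,T)$-accurate policy satisfying (T1) and (T2). States of rest are now just matchings. Claim 1.1 gives $\varepsilon\le4\delta$, so $\varepsilon$ is small when $\delta$ is.

**Choosing the utilities.** Ramsey's theorem [13] states that, for any finite coloring of the $r$-element subsets of an infinite set, some infinite subset has all its $r$-element subsets of one color.

An episode of weight at most $2$ lasts at most $2L+2$ timesteps. In it, an acceptor deals with $r\le3$ proposers, including her partner. Fix her initial partner, her ranking of these proposers, and her sequence of proposal sets. Her *response* lists her actions and says, after each timestep, which correct rest state she occupies, if any. The probability of each response is a function of the $r$ utility values, and there are $O(1)$ such functions.

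Color each $r$-element subset of $(0,1)$ by the values of these functions, rounded down to multiples of $\varepsilon^2$. Apply Ramsey's theorem for $r=1,2,3$ in turn. This gives an infinite set $V$ on which each function varies by at most $\varepsilon^2$. We take all acceptor utilities from $V$.

Each $\varphi(x,\sigma,y)$ with $|\sigma|\le2$ is a sum of $O(1)$ products of response probabilities. By (T2), we may therefore relabel agents and replace acceptor utilities by others in the same order, at an additive cost of $O(\varepsilon^2)$.

**Choosing the rankings.** A *sketch* consists of:

- four couples;
- a set of disjoint *links*, each joining two of the couples; and
- a ranking of the four proposers by each of the four acceptors, in which she puts her partner above the proposer of any couple linked to hers.

Four couples of a matching *realize* the sketch if their acceptors have these rankings and, among these four acceptors, each proposer wants exactly the one in the couple linked to his. The proposer of an unlinked couple wants none of them. There are finitely many sketches.

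Take four new couples for each sketch, with its links, and link each unlinked couple to a further new couple. Add two linked couples numbered $1$ and $2$. Let $n_0$ be the total number of couples, and add further linked pairs to reach $n$. Write the couples as $(P_i,A_i)$, and let $i'$ be the index linked to $i$. Complete the rankings subject to these conditions:

- $P_i$ ranks $A_{i'}$ first and $A_i$ second. If $i\ge3$, he ranks $A_1$ third.
- $A_i$ respects her sketch, if she has one, and prefers $P_i$ to $P_{i'}$. Her last two choices are $P_1$ and $P_2$, in some order.

**Claim 2.1.** *In this market, $\mu^*=\{(P_i,A_i)\}$. In particular, every sketch is realized in $\mu^*$.*

*Proof.* This matching is stable, because $P_i$ wants only $A_{i'}$, who prefers her own partner. Let $y$ be a stable matching that all acceptors weakly prefer to it. No $A_i$ with $i\ge3$ can hold $P_1$ or $P_2$ in $y$. So these two proposers are matched to $A_1$ and $A_2$, which forces $y(A_1)=P_1$ and $y(A_2)=P_2$.

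For $i\ge3$, proposer $P_i$ is matched in $y$ to neither $A_{i'}$ nor $A_1$. If he were not matched to $A_i$, then $(P_i,A_1)$ would block $y$. ∎

For each $i$, we follow the path
$$
\alpha_i\longrightarrow\beta_i\longrightarrow\nu_i .
$$
Here $\alpha_i$ is $\mu^*$ without couple $i$. In $\beta_i$, acceptor $A_i$ has filled her vacancy with the wrong proposer $P_{i'}$, leaving $P_i$ and $A_{i'}$ unmatched. In $\nu_i$, those two have matched with each other.

Let $d=e(\mu^*)$. Let $s_i=\varphi(\alpha_i,\sigma,\mu^*)$, where $\sigma$ is the single draw of $A_i$ by $P_i$.

**Claim 2.2.** *For every $i$, the following hold.*

1. $e(\nu_i)\le C(d+\varepsilon^3)$.
2. *$Q(\alpha_i,\mu^*)\le\varepsilon s_i+C\varepsilon^2$. Also, $Q(x,\mu^*)\le C\varepsilon^2$ for $x\notin\{\mu^*,\alpha_1,\dots,\alpha_n\}$.*
3. *Both $Q(\alpha_i,\beta_i)$ and $Q(\beta_i,\nu_i)$ are at least $c\varepsilon(s_i-C\varepsilon^2)$.*
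4. $e(\beta_i)\le C(\varepsilon s_i+d/\varepsilon+\varepsilon^2)$.

*Proof.* By (2), every pattern of weight at most $2$ satisfies
$$
\sum_{y\ne\mu^*}\varphi(\mu^*,\sigma,y)\le C d\,\varepsilon^{-|\sigma|}. \tag{3}
$$

(1) A pattern of weight at most $2$ involves at most four couples of $\nu_i$, and the others stay at rest. Any four couples of $\nu_i$ realize a sketch. The two exchanged couples count as unlinked, since their proposers have their first choices.

The sketch determines how the proposers react, because each wants at most one of the four acceptors. It is also realized in $\mu^*$. The corresponding pattern there changes the matching with the same probability, up to $O(\varepsilon^2)$. Now apply (2) and (3).

(2) Each new couple requires a draw of its acceptor by its proposer. Every matching other than $\mu^*,\alpha_1,\dots,\alpha_n$ lacks at least two couples of $\mu^*$.

(3) Consider an unmatched acceptor visited by a single proposer who wants her. He leaves for good if he is rejected in either of the first two timesteps. Otherwise he stays until he is rejected twice in a row. This is so whether or not he had a partner. She therefore ends up with him with probability $s_i\pm O(\varepsilon^2)$. Apply this to the draw of $A_i$ by $P_{i'}$ at $\alpha_i$, and to the draw of $A_{i'}$ by $P_i$ at $\beta_i$.

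(4) By (2), it suffices to show that each pattern of weight $1$ changes $\beta_i$ with probability at most $C(s_i+d/\varepsilon^2+\varepsilon^2)$. There are four cases.

*Case 1: $P_i$ draws $A_{i'}$.* The only possible change is to $\nu_i$. It has probability at most $s_i+C\varepsilon^2$.

*Case 2: a matched proposer draws a matched acceptor.* Any four couples of $\beta_i$ realize a sketch. As in (1), the probability is at most $C(d/\varepsilon+\varepsilon^2)$.

*Case 3: a matched proposer draws $A_{i'}$.* He does not want her, so he returns in the next timestep. Only his own couple can break, through his partner's reaction to one absence. The same reaction occurs at $\mu^*$ when a proposer draws an acceptor whom he ranks below his partner. By (3), the probability is at most $C(d/\varepsilon+\varepsilon^2)$.

*Case 4: $P_i$ draws a matched acceptor $A$.* Any change breaks her couple. Set $(\tilde P,\tilde A)=(P_3,A_1)$ if she prefers $P_i$ to her partner, and $(\tilde P,\tilde A)=(P_1,A_3)$ otherwise. At $\mu^*$, acceptor $\tilde A$ compares $\tilde P$ with her partner in the same way, and $\tilde P$ does not want her.

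On the branch where $A$ first rejects $P_i$, he does not return. The same branch arises at $\mu^*$ from a single draw of $\tilde A$ by $\tilde P$.

On the branch where $A$ first accepts $P_i$, he proposes again. The same branch arises at $\mu^*$ from two consecutive draws of $\tilde A$ by $\tilde P$. Both draws lie in one episode, because her partner is watchful between them. If she rejects the second proposal, the visitor leaves for good in both situations. If she accepts it, her partner becomes discontent, and her couple is broken in both situations.

By (3), the two branches together break her couple with probability at most $C(d/\varepsilon+d/\varepsilon^2+\varepsilon^2)$. ∎

**Claim 2.3.** *Either $d\le C\delta\varepsilon^2$, or both $\varepsilon\le C\delta^2$ and $d\le C\delta^4$.*

*Proof.* Let $\pi$ be the stationary distribution of a recurrent class of $Q$. Episodes have expected length at most $2$. An episode from $x\ne\mu^*$ is trivial, and hence an error, with probability at least $1/2$. The renewal–reward theorem and (1) then give $1-\pi(\mu^*)\le4\delta$.

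Suppose that $d>K\delta\varepsilon^2$ for a sufficiently large constant $K$. The flows out of and into $\mu^*$ are equal, so Claim 2.2(2) gives
$$
d/2\le\pi(\mu^*)\,d\le\sum_i\pi(\alpha_i)\,\varepsilon s_i+C\delta\varepsilon^2 .
$$
Hence some index $i$, which we now omit, satisfies $\pi(\alpha)\varepsilon s\ge cd$. Since $\pi(\alpha)\le4\delta$,
$$
d\le C\delta\,\varepsilon s. \tag{4}
$$
In particular $s\ge c\varepsilon$, so both probabilities in Claim 2.2(3) are at least $c\varepsilon s$. Balancing the flows at $\beta$ and at $\nu$ gives
$$
\pi(\beta)e(\beta)\ge\pi(\alpha)Q(\alpha,\beta)\ge cd,
$$
$$
\pi(\nu)e(\nu)\ge\pi(\beta)Q(\beta,\nu)\ge\frac{cd\,\varepsilon s}{e(\beta)} .
$$
We have $\pi(\nu)\le4\delta$. We also have $e(\nu)\le Cd$, by Claim 2.2(1) and $\varepsilon^3\le4\delta\varepsilon^2\le Cd$. Therefore
$$
\varepsilon s\le C\delta\,e(\beta). \tag{5}
$$

For small $\delta$, inequality (5) absorbs the first term in Claim 2.2(4), leaving $e(\beta)\le C(d/\varepsilon+\varepsilon^2)$. Combining this with (4) and (5),
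$$
d\le C\delta^2e(\beta)\le C\delta^2d/\varepsilon+C\delta^2\varepsilon^2 .
$$
The last term is at most $d/2$ for small $\delta$, so $\varepsilon\le C\delta^2$. Finally, $e(\beta)\le C\varepsilon$, and so $d\le C\delta^2\varepsilon\le C\delta^4$. ∎

To finish part (a), start at rest in $\nu_1$, and take $N$ with $Ne(\nu_1)\le1/2$. With probability at least $1/2$, the first $N$ episodes all end in $\nu_1$, and then all the trivial ones are errors. The nontrivial ones occupy $O(\varepsilon N)$ timesteps in expectation. Thus $(\frac12-C\varepsilon)N\le\delta N+T$, and $T\ge N/4$. By Claim 2.2(1),
$$
T\ge\frac{c}{d+\varepsilon^3}. \tag{6}
$$
In both alternatives of Claim 2.3, we have $d+\varepsilon^3\le C\delta^3$. Hence $T\ge c\delta^{-3}$.

Now assume (T3). At $\mu^*$, let $P_3$ draw $A_1$ twice in a row. With probability at least $\sqrt\varepsilon$ she accepts him both times, and $P_1$ becomes discontent. So $d\ge c\varepsilon^{5/2}$. The first alternative of Claim 2.3 then also implies $\varepsilon\le C\delta^2$, and hence $d\le C\delta^5$. In both alternatives, $\varepsilon\le C\delta^2$, and (6) gives $T\ge c\delta^{-4}$. This proves part (a).

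Part (b) follows from Claim 1.7 and the next claim.

**Claim 2.4.** *For the coin gate $\eta=\sqrt\varepsilon$ and target $\mu^*$, in any market, we may take $T_0=C\varepsilon^{-2}$ and $\delta_0=C\sqrt\varepsilon$.*

*Proof.* Claim 1.6 gives $T_0$. Let $J=\{x:|\Delta(x)|\le1\}$. The set $\Delta$ gains members only through a hire, which adds at most one, or through an episode of weight at least $2$. These have probabilities $O(\varepsilon^{3/2})$ and $O(\varepsilon^2)$ per episode.

If $\Delta(x)=\{A\}$, then $\mu^*(A)$ wants $A$ by $(*)$. The corresponding upgrade empties $\Delta$ and has probability at least $c\varepsilon$. So each stay in $\{|\Delta|=1\}$ ends by leaving $J$ with probability $O(\sqrt\varepsilon)$.

Run $C\varepsilon^{-3/2}$ episodes from a state in $J$. The expected number of such stays is $O(1)$. A direct jump from $\Delta=\emptyset$ to outside $J$ has total probability $O(\sqrt\varepsilon)$. Hence the chain leaves $J$ with probability $O(\sqrt\varepsilon)$. By the upgrade just described and Claim 1.6, it reaches $\mu^*$ with probability at least $c$. Writing $h^*=\max_Jh$, we obtain
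$$
h^*\le C\varepsilon^{-3/2}+(1-c)h^*+C\sqrt\varepsilon\,T_0,
$$
and so $h^*\le C\varepsilon^{-3/2}$.

Leaving $\mu^*$ requires weight at least $2$. If no gate approves during the episode, then every new baseline is better for its acceptor than her partner in $\mu^*$, and the episode ends with $\Delta=\emptyset$. An episode of weight $2$ uses the gates $O(1)$ times. Thus an episode from $\mu^*$ ends outside $J$ with probability $O(\varepsilon^{5/2})$. We may therefore take
$$
\delta_0=C\varepsilon^2h^*+C\varepsilon^{5/2}T_0\le C\sqrt\varepsilon .\qquad∎
$$

### D. Proof of Proposition 1

We use Algorithms 2a, 2b.i and 2b.ii of [1], reading a choice from an empty set as a rejection. Both ATL and ATL\* satisfy (T1). Without draws, proposal sets can only shrink after the second timestep. An acceptor then passes through part of the mood sequence hopeful, content, watchful, discontent, hopeful, content, and settles on one proposer or none. The proposers whom she rejects leave.

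Property (T2) is immediate. Property (T3) holds because a content acceptor becomes hopeful about a better newcomer with probability $1$ under ATL, and $\varepsilon^{G(u)}$ under ATL\*, where $G<1/2$. Under ATL\*, a discontent acceptor becomes hopeful with probability $\varepsilon^{F(u)}$, where $F>1/2$.

In the market of the proposition, $\mu^*=\{(P_1,A_1),(P_2,A_2)\}$. Suppose that the only draw in an episode from $\mu^*$ is that $P_1$ draws $A_2$. The episode unfolds as follows.

1. $A_2$ accepts $P_1$, who becomes hopeful. The other three agents become watchful.
2. $P_1$ proposes to $A_2$ again, and she accepts $P_2$. After this second absence, $A_1$ becomes discontent.
3. $P_1$ returns to $A_1$ and is accepted. With probability at least $1-\sqrt\varepsilon$, she stays discontent and records $\{P_1\}$ as her proposal set.
4. In that case he is no longer a newcomer. She rejects him twice, and he becomes discontent.

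Hence $e(\mu^*)\ge c\varepsilon$. On the other hand, an episode of weight $1$ can enter $\mu^*$ only if a discontent acceptor becomes hopeful. So $Q(x,\mu^*)\le C\varepsilon^{3/2}$ for all $x\ne\mu^*$. Balancing the flows at $\mu^*$ gives $\pi(\mu^*)\le C\sqrt\varepsilon$ for every stationary distribution $\pi$ of $Q$. Nontrivial episodes occupy an $O(\varepsilon)$ fraction of the timesteps, so the long-run frequency of $\mu^*$ is $O(\sqrt\varepsilon)$. ∎
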